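# Contextual Bandits with Three Independent Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The SupLinUCB algorithm for contextual bandits with linear payoffs divides its $T$ rounds into about $\ln T$ layers, so that within each layer the rewards are independent given the features played. We ask how many layers this property requires. For $K$ actions and $d$ dimensional features, we give a polynomial-time algorithm with three exactly independent layers and regret $O\big(\sqrt{dT\min\{K,d^2\}}\,\ln^2(KT)\big)$, which for constant $K$ is optimal up to logarithmic factors. With two layers the optimal regret is $\tilde\Theta(d^{1/3}T^{2/3})$, and with one it is linear. If independence need only hold approximately, then two layers attain our three-layer bound, and the optimal regret with one layer is $\tilde\Theta(d\sqrt T)$, even for $K=2$.

## 1 INTRODUCTION

A contextual bandit learner repeatedly sees the features of $K$ actions, plays one, and observes its reward. A good learner lets early rewards decide later actions. Its data are therefore not an ordinary regression sample: once we condition on the features that were played, the rewards are no longer independent with the right means.

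This is the obstacle that Chu et al. [2011] met in analyzing LinUCB. Following Auer [2002], they avoid it with SupLinUCB, which sorts the rounds into about $\ln T$ sets and has regret $\tilde O(\sqrt{dT})$. Their Lemma 4 says that each set, taken alone, is an ordinary fixed-design sample. We call such a set an *independent layer*.

Independent layers are useful outside regret analysis. An experimenter can apply any fixed-design test or confidence interval to such a layer, with no correction for adaptivity and no asymptotics. It is easy to make half of the rounds independent, by letting them imitate an algorithm that runs on the other half. The difficulty is to place *every* round in an independent layer, including the rounds that the algorithm learns from.

In this paper, we determine how regret depends on the number of layers. The table gives the optimal regret up to logarithmic factors, for constant $K$, $d\ge3$ and $T\ge d^3$.

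| | one layer | two layers | three or more |
|---|---|---|---|
| exactly independent | $T$ | $d^{1/3}T^{2/3}$ | $\sqrt{dT}$ |
| within total variation $1/4$ | $d\sqrt T$ | $\sqrt{dT}$ | $\sqrt{dT}$ |

For general $K$, our upper bounds for the $\sqrt{dT}$ entries carry an extra factor $\sqrt{\min\{K,d^2\}}$. The other entries hold for all $K$, up to factors polylogarithmic in $KT$.

The main result is the three-layer algorithm, CrossLinUCB. Two of its layers choose each other's actions, and yet neither has any influence on its own. The entry $d\sqrt T$ shows that the obstacle met by Chu et al. is inherent: no algorithm with regret $\tilde O(\sqrt{dT})$ has a pooled sample that is even approximately independent.

## 2 PREVIOUS WORK

Auer [2002] introduced layering for SupLinRel, and Chu et al. [2011] combined it with ridge regression. Li et al. [2017] extended it to generalized linear payoffs, and Li et al. [2019] sharpened its logarithmic factors. All of these algorithms use logarithmically many layers. Analyses based on martingales or online regression [Abbasi-Yadkori et al., 2011, Foster and Rakhlin, 2020, Jin, 2026] need no layers, but they do not produce independent samples.

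The batches of a batched algorithm with a fixed grid are also independent layers. About $\ln\ln T$ batches suffice for multi-armed bandits [Perchet et al., 2016, Gao et al., 2019] and for linear payoffs with i.i.d. contexts [Ruan et al., 2021]. This is the smallest number of layers we know of in earlier work with $\tilde O(\sqrt T)$ regret.

In all these constructions the layers are *ordered*: the actions in a layer depend only on rewards in earlier layers. On a two-armed bandit, an ordered algorithm can be executed one layer at a time, so it is a batched algorithm with adaptive batch sizes. The lower bound of Gao et al. [2019], stated for Gaussian rewards, then calls for $\Omega(\ln\ln T)$ layers. Independence does not require an order, however. CrossLinUCB uses cyclic dependence, and our lower bounds allow it. To our knowledge, unordered layers have not been studied.

CrossLinUCB borrows three ideas:

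- Letting two halves of a sample serve each other is cross-fitting [Chernozhukov et al., 2018].
- Exploring an action at a rate inversely proportional to its gap is due to Abe and Long [1999].
- Feeding a simulated learner by rejection sampling, so that its law is exact, is the replay method of Li et al. [2011].

A single approximately independent layer is closely related to total variation indistinguishability [Kalavasis et al., 2023] and to replicability, which Esfandiari et al. [2023] studied for bandits with fixed action sets. Our one-layer results adapt ideas from that area and its neighbors. The upper bound masks estimates with Gaussian noise, as in Russo and Zou [2016]. The lower bound is a fingerprinting argument with a beta prior [Steinke and Ullman, 2017], and it parallels the dimension penalty for replicable mean estimation [Hopkins et al., 2024].

## 3 PROBLEM SETTING

There are $T\ge2$ rounds and $K\ge2$ actions. An *instance* fixes in advance the features $x_{t,a}\in\mathbb R^d$ and an unknown $\theta^*\in\mathbb R^d$, all of Euclidean norm at most 1. It also fixes the laws of independent rewards $r_{t,a}\in[0,1]$ with means $x_{t,a}^\top\theta^*$. In round $t$ the learner sees $x_{t,1},\dots,x_{t,K}$, plays $a_t$, and observes $r_{t,a_t}$. The *gap* of an action is
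$$\Delta_{t,a}=\max_b x_{t,b}^\top\theta^*-x_{t,a}^\top\theta^*\in[0,1],$$
and the *regret* is $\mathbf E\sum_t\Delta_{t,a_t}$.

An algorithm with $L$ layers also outputs a partition $I_1,\dots,I_L$ of $[T]$. Layer $i$ has *design* $D_i=((t,a_t))_{t\in I_i}$ and rewards $Y_i=(r_{t,a_t})_{t\in I_i}$. Let $r'$ be an independent copy of all the rewards, and put $Y_i'=(r'_{t,a_t})_{t\in I_i}$.

**Definition.** Layer $i$ is *$\delta$-independent* if, on every instance, the laws of $(D_i,Y_i)$ and $(D_i,Y_i')$ are within total variation distance $\delta$. It is *independent* if this holds with $\delta=0$.

As in Lemma 4 of Chu et al. [2011], each layer is conditioned only on its own design. Our algorithms assign a round to its layer before seeing the reward. Our lower bounds hold even if the partition is chosen after the last round.

We will twice use the following consequence of the triangle inequality and data processing.

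> $(\ast)$ Suppose that on every instance $(D_i,Y_i)$ is within total variation $\delta/2$ of an independent layer of some process, which may know $\theta^*$. Then layer $i$ is $\delta$-independent.

A list of pairs $(x_j,y_j)$ has *ridge matrix* $A=I_d+\sum_jx_jx_j^\top$ and *ridge estimate* $A^{-1}\sum_jx_jy_j$. We write $\|x\|_{A^{-1}}=\sqrt{x^\top A^{-1}x}$, and we set
$$\ell=\ln(2KT),\qquad \alpha=1+\sqrt{2\ln(8KT^3)}=O(\sqrt\ell).$$

## 4 CROSSLINUCB

A first attempt is to split the rounds into two random halves and choose the actions in each half from the rewards of the other. This fails because influence returns. Rewards in the first half determine what is observed in the second, and those observations determine later actions in the first.

CrossLinUCB breaks this loop with two simulated learners, called *scouts*. Each scout recommends actions for one layer and learns from the other. It recommends more exploration than it requests for itself. The observations it receives are thinned to exactly the rate it requested, so their law does not depend on what the other scout recommended.

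With small probability, one scout requests something that the other does not supply. An alarm is then raised. From that round on, a third layer explores without adapting and feeds both scouts. Neither scout can tell that this has happened.

**Exploration distributions.** For each nonempty $B\subseteq[K]$ we fix a distribution $\pi_{t,B}$ on $B$, depending only on the features, such that every $b\in B$ has a representation
$$x_{t,b}=\sum_a\beta_ax_{t,a},\qquad \|\beta\|_1\le h,\qquad |\beta_a|\le k\,\pi_{t,B}(a)\ \text{ for all }a. \tag{1}$$
If $K\le4d^2$, we take the uniform distribution on $B$ and $(k,h)=(K,1)$. Otherwise we take the uniform distribution on a 2-approximate barycentric spanner of $B$ and $(k,h)=(2d,2d)$. Such a spanner is a set of at most $d$ actions in $B$ whose features represent all the features in $B$ with coefficients in $[-2,2]$. It can be found in polynomial time [Awerbuch and Kleinberg, 2008]. If all features in $B$ vanish, any distribution will do.

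In both cases $1\le h\le k$ and $kh=\min\{K,4d^2\}$. Put
$$S=\max\Big\{1,\Big\lceil\tfrac12\log_2\tfrac{T}{khd\ell^2}\Big\rceil\Big\},\qquad \omega_s=\frac{2^s}{2^{S+1}-2},\qquad q_s=\frac hk\,2^{s-S-5}.$$
The weights $\omega_1,\dots,\omega_S$ sum to 1 and satisfy $2^{s-S-1}\le\omega_s\le2^{s-S}$.

**The scout.** A scout is a slowed-down SupLinUCB with accuracy *levels* $s=1,\dots,S$. The levels are internal and play no part in the partition of the rounds. Given estimates $\hat r^s_{t,a}$, it eliminates actions by the rule
$$\hat A_{s+1}=\Big\{a\in\hat A_s:\ \hat r^s_{t,a}\ge\max_{a'\in\hat A_s}\hat r^s_{t,a'}-3\cdot2^{-s}\Big\}. \tag{2}$$

---
**Algorithm 1** Scout at round $t$

*State:* lists $\Psi^1,\dots,\Psi^{S-1}$, initially empty, with ridge matrices $A_s$ and ridge estimates $\theta_s$.

1. Let $\hat r^s_{t,a}=x_{t,a}^\top\theta_s$ and $w^s_{t,a}=\alpha h\|x_{t,a}\|_{A_s^{-1}}$. Set $s\leftarrow1$ and $\hat A_1\leftarrow[K]$.
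2. While $s<S$ and $w^s_{t,a}\le2^{-s}$ for all $a\in\hat A_s$: form $\hat A_{s+1}$ by (2) and set $s\leftarrow s+1$.
3. Set $\sigma_t\leftarrow s$, and $\hat A_{s'}\leftarrow\hat A_{\sigma_t}$ for $\sigma_t<s'\le S$.
4. *Recommend* the distribution $p_t=\sum_{s'=1}^S\omega_{s'}\pi_{t,\hat A_{s'}}$.
5. If $\sigma_t<S$, *request* $(b,\sigma_t)$, where $b$ is the first action in $\hat A_{\sigma_t}$ with $w^{\sigma_t}_{t,b}>2^{-\sigma_t}$.
6. If an *answer* $y\in\{-1,1\}$ arrives, append $(x_{t,b},hy)$ to $\Psi^{\sigma_t}$.
---

**Answering a request.** A distribution $p$ on actions *serves* the request $(b,\sigma)$ if some $\beta$ satisfies
$$x_{t,b}=\sum_a\beta_ax_{t,a},\qquad\|\beta\|_1\le h,\qquad|\beta_a|\le\frac{h\,p(a)}{2q_\sigma}=k\,2^{S+4-\sigma}p(a)\ \text{ for all }a. \tag{3}$$
This is a linear feasibility problem. By (1), the distribution $\pi_{t,[K]}$ serves every request. Given such a $\beta$, an action $a\sim p$ and its reward, we send the answer $y\in\{-1,1\}$ with probability
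$$\frac{q_\sigma}2\left(1-\frac{\|\beta\|_1}h+\frac{|\beta_a|+y\,\beta_a\,r_{t,a}}{h\,p(a)}\right). \tag{4}$$
With the remaining probability we send nothing.

---
**Algorithm 2** CrossLinUCB

Start scouts 1 and 2, with the alarm off. For $t=1,\dots,T$:

1. Show the features to both scouts. Collect their recommendations $p_t^1,p_t^2$ and their requests.
2. If some scout $i$ has a request that $p_t^{3-i}$ does not serve, turn the alarm on permanently.
3. Set $f_t(i)=3-i$ if the alarm is off, and $f_t(i)=i+2$ if it is on.
4. Draw a color $c_t$ uniformly from $\{1,2,3,4\}$.
5. If the alarm is on and $c_t\in\{3,4\}$, set $p=\pi_{t,[K]}$. Otherwise set $p=p_t^i$, where $c_t\in\{i,i+2\}$. Play $a_t\sim p$.
6. If $c_t=f_t(i)$ and scout $i$ has a request, answer it by (4).

*Layers:* $I_1=\{t:c_t=1\}$, $I_2=\{t:c_t=2\}$, $I_3=\{t:c_t\in\{3,4\}\}$.

---

In step 6 the distribution $p$ always serves the request. If the alarm is off, this was checked in step 2. If it is on, then $p=\pi_{t,[K]}$.

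## 5 INDEPENDENCE AND REGRET ANALYSIS

We first analyze one scout, then CrossLinUCB, and then algorithms with fewer layers. Three standard facts about ridge regression and elimination are proved in Appendix A.

### 5.1 Analysis for the Scout

**Lemma 1.** *Suppose $p$ serves $(b,\sigma)$. Then (4) defines valid probabilities. Averaged over $a\sim p$ and the reward, the answer $y$ is sent with probability*
$$Q_t(y\mid b,\sigma)=\frac{q_\sigma}2\Big(1+\frac{y\,x_{t,b}^\top\theta^*}h\Big),$$
*which does not depend on $p$ or $\beta$.*

*Proof.* Both values of (4) are nonnegative, since $\|\beta\|_1\le h$ and $|r_{t,a}|\le1$. By (3), their sum is at most $q_\sigma+\frac12\le1$. Also by (3), $\beta_a=0$ whenever $p(a)=0$. The last fraction in (4) therefore has expectation
$$\frac1h\sum_a\big(|\beta_a|+y\beta_ax_{t,a}^\top\theta^*\big)=\frac{\|\beta\|_1+y\,x_{t,b}^\top\theta^*}h.\qquad\square$$

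A *free scout* is one whose request $(b,\sigma)$ receives the answer $y$ with probability $\frac14Q_t(y\mid b,\sigma)$, given its past. A scout is *accurate in round $t$* if $|\hat r^s_{t,a}-x_{t,a}^\top\theta^*|\le w^s_{t,a}$ for all $a$ and all $s<S$.

**Lemma 2.** *With probability at least $1-1/(4T)$, a free scout is accurate in every round. Its recommendations satisfy*
$$\mathbf E\sum_t\sum_ap_t(a)\Delta_{t,a}=O\big(\ell^2\sqrt{khdT}\big).$$

*Proof.* The first claim follows Auer [2002, Lemma 14]. We generate the answers from two independent variables for each triple $(t,b,s)$. One is a coin of bias $q_s/4$ that decides whether an answer arrives. The other is a sign with mean $x_{t,b}^\top\theta^*/h$.

Fix $s$, and condition on all the coins and on the signs of the levels below $s$. Whether round $t$ stops at level $s$, and which action it then requests, depends only on the lower lists and on $A_s$. By induction on $t$, the lower lists and the feature vectors in $\Psi^s$ are determined at all times. The responses in $\Psi^s$ are then independent, have the correct means, and lie in $[-h,h]$. Lemma 6 and a union bound over at most $KT^2$ triples $(t,a,s)$ give the first claim.

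If the scout is accurate in round $t$, Lemma 8 gives
$$\sum_ap_t(a)\Delta_{t,a}\le10\sum_{s=1}^S\omega_s2^{-\min\{s,\sigma_t\}}\le10S\,2^{-S}+10\cdot2^{-\sigma_t}.$$
For $s<S$, let $n_s$ be the number of rounds with $\sigma_t=s$. In each of them $\Psi^s$ grows with probability $q_s/4$, so its final size has expectation $(q_s/4)\mathbf En_s$. By Lemma 7, that size is at most $2d\ell\alpha^2h^24^s$. Hence
$$2^{-s}\mathbf En_s\le256\,khd\ell\alpha^2\,2^S.$$
Inaccurate rounds contribute at most 1 in expectation, so the total is at most
$$10(S+1)2^{-S}T+2560(S-1)\,khd\ell\alpha^2\,2^S+1.$$
Now $S=O(\ell)$ and $2^{-S}T\le\ell\sqrt{khdT}$. If $S>1$, then also $2^S\le2\sqrt{T/(khd\ell^2)}$. The bound follows. $\square$

### 5.2 Analysis for CrossLinUCB

**Lemma 3.** *In CrossLinUCB, each scout has the law of a free scout. The alarm is raised with probability at most $1/(2T)$.*

*Proof.* The value $f_t(i)$ is determined before $c_t$ is drawn, so $c_t=f_t(i)$ with probability $1/4$ given the past. Lemma 1 then gives the first claim.

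By Lemma 2, both scouts are accurate in every round with probability at least $1-1/(2T)$. We show that the alarm then stays off. Suppose one scout requests $(b,\sigma)$. By Lemma 8, $\Delta_{t,b}\le10\cdot2^{-\sigma}$. If the other scout had eliminated $b$ at a level $e\le\sigma-4$, the same lemma would give $\Delta_{t,b}>2^{-e}\ge16\cdot2^{-\sigma}$.

So $b$ belongs to the other scout's set $\hat A_s$ for $s=\max\{1,\sigma-3\}$. That scout's recommendation $p$ satisfies
$$p\ge\omega_s\pi_{t,\hat A_s}\ge2^{\sigma-S-4}\pi_{t,\hat A_s}.$$
Thus the representation (1) of $b$ satisfies (3). $\square$

The next lemma holds exactly. It does not assume that the scouts are accurate.

**Lemma 4.** *The layers $I_1,I_2,I_3$ are independent.*

*Proof.* Generate $a_t$ from the distribution $p$ using an independent uniform variable $U_t$.

*Layers 1 and 2.* By symmetry, consider layer 1. Let
$$G=\big(I_1,(U_t)_{t\in I_1}\big),\qquad Z=(r_{t,a})_{t\in I_1,\,a\in[K]}.$$
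Given $G$, the entries of $Z$ are independent and have their original laws. Now condition on $(G,Z)$ and on everything that happened before round $t$.

- If $t\in I_1$, scout 1 receives no answer, because $f_t(1)\in\{2,3\}$.
- If $t\notin I_1$, then $c_t$ is uniform on $\{2,3,4\}$, and the other random variables of round $t$ keep their laws. So $c_t=f_t(1)$ with probability $1/3$, whether or not the alarm is on. By Lemma 1, a request $(b,\sigma)$ receives the answer $y$ with probability $\frac13Q_t(y\mid b,\sigma)$.

These transition probabilities involve only $G$ and the state of scout 1. Hence the law of that scout's trajectory given $(G,Z)$ does not depend on $Z$. The design $D_1$ is a function of this trajectory and $G$. Therefore $Z$ keeps its product law given $(G,D_1)$, and layer 1 is independent.

*Layer 3.* Condition on all the algorithm's randomness, including the colors, and on the rewards in $I_1\cup I_2$. This leaves the law of the rewards in $I_3$ unchanged. While the alarm is off, answers come only from $I_1\cup I_2$. So the round in which the alarm is raised, if any, and all actions before it are determined. From that round on, the actions in $I_3$ are determined by $U_t$ and $\pi_{t,[K]}$. Thus $D_3$ is determined, and layer 3 is independent. $\square$

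**Theorem 1.** *CrossLinUCB runs in polynomial time, has three independent layers, and has regret*
$$O\Big(\sqrt{dT\min\{K,d^2\}}\;\ln^2(KT)\Big).$$
*Moreover, the sets $J_i=\{t:c_t\in\{i,i+2\}\}$, $i=1,2$, partition its rounds into two $(1/T)$-independent layers.*

*Proof.* Each round needs only ridge regressions, spanners and linear programs. Independence is Lemma 4. While the alarm is off, every action is drawn from one of the two recommendations. By Lemma 3, the regret is at most twice the bound of Lemma 2, plus $T\cdot1/(2T)$.

For the last claim, consider a process that never raises the alarm. Whenever $c_t=3-i$ and the request of scout $i$ is not served, this process draws the answer directly from $Q_t$, using its knowledge of $\theta^*$. The argument for layers 1 and 2 in Lemma 4 applies to $J_i$ in this process, with $1/2$ in place of $1/3$. So $J_i$ is independent there. The process can be coupled to coincide with CrossLinUCB unless the alarm is raised. Lemma 3 and $(\ast)$ finish the proof. $\square$

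### 5.3 Analysis for Fewer Layers

For two independent layers, explicit exploration turns out to be optimal.

**Theorem 2.** *There is an algorithm with two independent layers and regret $O(d^{1/3}T^{2/3}\ell^{2/3})$.*

*Proof.* Let $A$ be the ridge matrix of layer 1, and let $\epsilon=(d\ell\alpha^2/T)^{1/3}$. If some action has $\alpha\|x_{t,a}\|_{A^{-1}}>\epsilon$, play the first such action and put the round in layer 1. Otherwise play greedily for the ridge estimate of layer 1, and put the round in layer 2.

The partition and $D_1$ are deterministic, and $D_2$ is a function of $Y_1$. So both layers are independent. By Lemmas 6 and 7, the regret is at most $2d\ell\alpha^2/\epsilon^2+2\epsilon T+1$. $\square$

For a single layer, we let the rewards affect the actions only through $\tilde O(d)$ noisy measurements, called *probes*. Fix $\delta\in(0,1]$. For the rest of this section, put
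$$S=\lceil\log_2T\rceil,\qquad\tau_s=\frac{2^{-s}}{2\alpha},\qquad M=d\log_2\Big(1+\frac{KT}{\tau_S^2}\Big)=O(d\ell),\qquad\lambda=\frac{\delta}{2\alpha\sqrt{SM}}.$$

---
**Algorithm 3** MaskedLinUCB at round $t$

*State:* for each $s<S$, a list $\Psi^s$ with ridge matrix $A_s$ and estimate $\theta_s$, and a list $\Phi^s$ with ridge matrix $V_s$ and estimate $\tilde\theta_s$. All lists start empty.

Set $\hat A_1=[K]$. For $s=1,\dots,S-1$:

1. If some $a\in\hat A_s$ has $\|x_{t,a}\|_{A_s^{-1}}>\lambda2^{-s}$, play the first such $a$, append $(x_{t,a},r_{t,a})$ to $\Psi^s$, and end the round.
2. For each $a\in\hat A_s$ in turn: if $\|x_{t,a}\|_{V_s^{-1}}>\tau_s$, append the probe $(x_{t,a}/\tau_s,\ x_{t,a}^\top\theta_s/\tau_s+g)$ to $\Phi^s$, with a fresh $g\sim N(0,1)$.
3. Form $\hat A_{s+1}$ by (2), using $\hat r^s_{t,a}=x_{t,a}^\top\tilde\theta_s$.

If the round has not ended, play the first action of $\hat A_S$.

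---

**Theorem 3.** *The rounds of MaskedLinUCB form one $\delta$-independent layer, and its regret is $O(d\sqrt T\,\ell^2/\delta)$.*

*Proof.* Each probe at least doubles $\det V_s$, and $\det V_s\le(1+KT/\tau_s^2)^d$. So each level makes at most $M$ probes. By the Sherman–Morrison formula, after step 2 every $a\in\hat A_s$ satisfies $\|x_{t,a}\|_{V_s^{-1}}\le\tau_s$.

*Independence.* Define an ideal process by replacing $\theta_s$ with $\theta^*$ in every probe. Its actions do not depend on the rewards, so its rounds form one independent layer.

Compare the joint laws of all the rewards and all the probe values in the two processes. Given the rewards and the earlier probe values, both processes make the same next probe. Its value is a unit-variance Gaussian in both, and the means differ by $x^\top(\theta_s-\theta^*)/\tau_s$, where $x$ is the probed feature. By the chain rule,
$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})=\frac12\,\mathbf E_{\rm ideal}\sum_{\text{probes}}\frac{\big(x^\top(\theta_s-\theta^*)\big)^2}{\tau_s^2}.$$
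In the ideal process, conditioning on the probe values fixes the design and leaves the law of the rewards unchanged. A probed feature has $\|x\|_{A_s^{-1}}\le\lambda2^{-s}$, so by Lemma 6 each summand has conditional mean at most $4\alpha^2\lambda^2$. The divergence is therefore at most $2SM\alpha^2\lambda^2=\delta^2/2$. Pinsker's inequality and $(\ast)$ give $\delta$-independence.

*Regret.* Give each level its own independent copy of the rewards and its own Gaussian variables. This does not change the law of the run, because each round reads one reward, after its level is decided. As in Lemma 2, the feature vectors in $\Psi^s$ and $\Phi^s$ are determined by the variables of the lower levels.

Let $\bar\theta_s$ be the ridge estimate of $\Phi^s$ when $\theta_s$ is replaced by $\theta^*$ in its responses. By Lemma 6, with probability at least $1-1/(2T)$, for all $t,a,s$,
$$|x_{t,a}^\top(\theta_s-\theta^*)|\le\alpha\|x_{t,a}\|_{A_s^{-1}},\qquad|x_{t,a}^\top(\bar\theta_s-\theta^*)|\le\alpha\|x_{t,a}\|_{V_s^{-1}}.$$
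Here the first bound is taken at the start of round $t$, and the second after its probes.

On this event, the replacement changes each response by at most $\alpha\lambda2^{-s}/\tau_s$. For $a\in\hat A_s$, the prediction in step 3 is a linear combination of at most $M$ responses, and by (8) its coefficient vector has norm at most $\tau_s$. By Cauchy–Schwarz,
$$|x_{t,a}^\top(\tilde\theta_s-\theta^*)|\le\alpha\tau_s+\alpha\lambda\sqrt M\,2^{-s}\le2^{-s}.$$
So Lemma 8 applies. By Lemma 7, $|\Psi^s|\le\min\{T,H4^s\}$, where $H=2d\ell/\lambda^2=O(d^2\ell^4/\delta^2)$. The regret is at most
$$10\sum_{s<S}\min\{2^{-s}T,\,2^sH\}+10\cdot2^{-S}T+1\le40\sqrt{HT}+11.\qquad\square$$

## 6 MATCHING LOWER BOUNDS

For $T\ge d^2$, every algorithm has worst-case regret $\Omega(\sqrt{dT})$, already with two actions [Chu et al., 2011, Theorem 2]. The following theorem supplies the remaining entries of the table.

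**Theorem 4.** *Let $K\ge2$, $d\ge3$ and $T\ge d^3$, and let $R$ be the worst-case regret of an algorithm.*

1. *If it has one independent layer, then $R\ge T/16$.*
2. *If it has two independent layers, then $R\ge(d-2)^{1/3}T^{2/3}/32$.*
3. *If it has one $\frac14$-independent layer, then $R\ge c\,d\sqrt T$ for a universal constant $c>0$.*

Like Chu et al. [2011], we divide the rounds into groups with separate coordinates. There are $m=d-2$ groups of $n=\lfloor T/m\rfloor$ rounds, so $nm\ge T/2$ and $n\ge m^2$. In group $j$, one *risky* action has feature $e_1/\sqrt2+(e_2+e_{j+2})/2$. All other actions, and all actions in leftover rounds, have feature $e_1/\sqrt2$. Rewards are Bernoulli, and
$$\theta^*=(1/\sqrt2,\,2u_0,\,2u_1,\dots,2u_m).$$
The risky action in group $j$ then has mean $\frac12+u_0+u_j$, and every other action has mean $\frac12$. The norm constraint is $\sum_{j\ge0}u_j^2\le1/8$. Let $N_j$ be the number of risky plays in group $j$.

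Consider a two-layer algorithm and parameters whose means lie in $(0,1)$. The law of the transcript $z=(D_1,Y_1,D_2,Y_2)$ factors as
$$P_\theta(z)=\rho(z)\,\Lambda_\theta(Y_1\mid D_1)\,\Lambda_\theta(Y_2\mid D_2).$$
Here $\Lambda_\theta$ is the product Bernoulli likelihood. The factor $\rho$ collects the algorithm's choices and does not depend on $\theta$. Define a hybrid that uses a different parameter in each layer:
$$P_{\theta,\theta'}(z)=\rho(z)\,\Lambda_\theta(Y_1\mid D_1)\,\Lambda_{\theta'}(Y_2\mid D_2).$$
The next lemma says that in the hybrid, each design behaves as if the *other* layer's parameter held everywhere.

**Lemma 5.** *If both layers are independent, then $P_{\theta,\theta'}$ is a probability distribution. Its marginals on $(D_1,Y_1)$ and $(D_2,Y_2)$ are*
$$P_{\theta'}(D_1)\,\Lambda_\theta(Y_1\mid D_1)\qquad\text{and}\qquad P_\theta(D_2)\,\Lambda_{\theta'}(Y_2\mid D_2).$$

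*Proof.* We have $P_{\theta,\theta'}(z)=P_{\theta'}(z)\Lambda_\theta(Y_1\mid D_1)/\Lambda_{\theta'}(Y_1\mid D_1)$. Sum over $(D_2,Y_2)$, and use independence in the form $P_{\theta'}(D_1,Y_1)=P_{\theta'}(D_1)\Lambda_{\theta'}(Y_1\mid D_1)$. This gives the first marginal, whose total mass is 1. The second follows by symmetry. $\square$

*Proof of Theorem 4, part 1.* Apply Lemma 5 with an empty second layer. Then $P_{\theta,\theta'}=P_\theta$, so the design has the same law under $\theta$ and $\theta'$. Take $u_0=\pm\frac14$ and all other $u_j=0$. The two regrets sum to $nm/4\ge T/8$. $\square$

*Proof of part 2.* Let $\theta^-$ have $u_0=-\frac14$ and all other $u_j=0$. Under $\theta^-$, let $\nu_{i,j}$ be the expected number of risky plays in layer $i$ and group $j$. Put $\nu_j=\nu_{1,j}+\nu_{2,j}$. Each risky play costs $1/4$, so $\sum_j\nu_j\le4R$.

Let $\epsilon=\frac14(m/T)^{1/3}$. For $v\in\{-1,1\}^m$, let $\theta^v$ have $u_0=0$ and $u_j=\epsilon v_j$. Since $T\ge m^3$, we have $m\epsilon^2\le1/16$, so these are valid instances. The divergence between Bernoulli laws with means $\frac12+\epsilon$ and $\frac12-\epsilon$ is at most $16\epsilon^2$.

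Suppose $v$ and $v'$ differ only in that $v_j=1$ and $v'_j=-1$. By the second marginal in Lemma 5, $D_2$ has the same law under $P_{\theta^v}$ as under $P_{\theta^v,\theta^-}$, and likewise for $v'$. The likelihood ratio of the two hybrids depends only on $(D_1,Y_1)$. Data processing and the first marginal give
$$\begin{aligned}\mathrm{KL}\big(P_{\theta^v}(D_2)\,\|\,P_{\theta^{v'}}(D_2)\big)&\le\mathrm{KL}\big(P_{\theta^v,\theta^-}\,\|\,P_{\theta^{v'},\theta^-}\big)\\&=\mathbf E_{\theta^-}\mathrm{KL}\big(\Lambda_{\theta^v}(\cdot\mid D_1)\,\|\,\Lambda_{\theta^{v'}}(\cdot\mid D_1)\big)\le16\epsilon^2\nu_{1,j}.\end{aligned}$$
The same bound holds with the layers exchanged. Each layer's share of $N_j$ is a function of its design and lies in $[0,n]$. By Pinsker's inequality,
$$\mathbf E_{\theta^v}N_j-\mathbf E_{\theta^{v'}}N_j\le\sqrt8\,n\epsilon\big(\sqrt{\nu_{1,j}}+\sqrt{\nu_{2,j}}\big)\le4n\epsilon\sqrt{\nu_j}.$$

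The regrets in group $j$ under $v$ and $v'$ sum to $\epsilon(n-\mathbf E_{\theta^v}N_j+\mathbf E_{\theta^{v'}}N_j)$. Averaging over $v$ and applying Cauchy–Schwarz,
$$R\ge\frac{n\epsilon}2\sum_j\big(1-4\epsilon\sqrt{\nu_j}\big)\ge\frac{nm\epsilon}2\Big(1-8\epsilon\sqrt{R/m}\Big).$$
If $R>m^{1/3}T^{2/3}/16$, we are done. Otherwise the last factor is at least $\frac12$, and $R\ge T\epsilon/8=m^{1/3}T^{2/3}/32$. $\square$

*Proof of part 3.* Let $C=2400$. If $m<C$, the claim follows from the $\Omega(\sqrt{dT})$ bound, so assume $m\ge C$.

Set $u_0=0$, and draw $\frac12+u_1,\dots,\frac12+u_m$ independently from $\mathrm{Beta}(\gamma,\gamma)$ with $2\gamma=Cn/m$. Then
$$\epsilon^2:=\mathbf Eu_j^2=\frac1{4(2\gamma+1)}\in\Big[\frac m{8Cn},\frac m{4Cn}\Big].$$
A symmetric beta law has $\mathbf Eu_j^4\le3\epsilon^4$, so Hölder's inequality gives $\mathbf E|u_j|\ge\epsilon/2$. Call $u$ *valid* if it satisfies the norm constraint. By Markov's inequality, $u$ is invalid with probability at most $8m\epsilon^2$. The algorithm can still be run on an invalid $u$, although it has no guarantees there.

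Let $X$ be the table of all rewards, observed or not, and let $u'$ be a fresh draw from the posterior of $u$ given $X$. Put
$$g_j=\frac{2N_j}n-1\in[-1,1],\qquad W=\sum_jg_j(u_j-u_j').$$
Given $X$ and the algorithm's randomness, the $g_j$ are fixed, and $u$ and $u'$ are i.i.d. Hence $\Pr(W>0)\le\frac12$.

Now consider an ideal experiment. It has the same $u$ and the same design $D$, but $u'$ is computed from a fresh table, drawn independently of $D$ given $u$. In both experiments, given $u$, $D$ and the table entries on $D$, the remaining entries have their original law. For valid $u$, the laws of (design, table) in the two experiments are therefore within total variation $\frac14$. So
$$\Pr{}_{\rm ideal}(W>0)\le\tfrac34+8m\epsilon^2. \tag{5}$$

We show that small regret makes $W$ positive too often in the ideal experiment. By conjugacy, $\mathbf E[u_j'\mid u]=(1-\kappa)u_j$, where $\kappa=2\gamma/(2\gamma+n)=C/(C+m)$. The sum of the gaps played is $\Gamma=\frac n2\sum_j(|u_j|-g_ju_j)$. Thus
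$$W=\kappa\Big(\sum_j|u_j|-\frac{2\Gamma}n\Big)+Z,\qquad Z=\sum_jg_j\big((1-\kappa)u_j-u_j'\big). \tag{6}$$
Given $(u,D)$, the terms of $Z$ are independent and centered. Since $u_j'$ has the same law as $u_j$,
$$\mathbf EZ^2\le m\epsilon^2\big(1-(1-\kappa)^2\big)\le2\kappa m\epsilon^2.$$
The inequalities of Chebyshev and Markov now give
$$\begin{gathered}\Pr\Big(\sum_j|u_j|<\frac{m\epsilon}4\Big)\le\frac{16}m,\qquad\Pr\Big(|Z|\ge\frac{\kappa m\epsilon}8\Big)\le\frac{128}{\kappa m},\\ \Pr\Big(u\text{ is valid and }\frac{2\Gamma}n>\frac{m\epsilon}8\Big)\le\frac{16R}{nm\epsilon}.\end{gathered} \tag{7}$$
If $u$ is valid and none of the events in (7) occurs, then $W>0$ by (6). Comparing with (5), and using $n\ge m^2$, we obtain
$$\frac{16R}{nm\epsilon}\ge\frac14-16m\epsilon^2-\frac{16}m-\frac{128}{\kappa m}\ge\frac14-\frac{132}C-\frac{144}m\ge\frac18.$$
Hence $R\ge nm\epsilon/128\ge m\sqrt{nm}/(128\sqrt{8C})=\Omega(d\sqrt T)$. $\square$

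## 7 CONCLUSIONS

The independence property behind SupLinUCB does not require a growing number of layers. Three layers are necessary and sufficient for $\tilde O(\sqrt T)$ regret with exact independence. With approximate independence and a constant number of actions, two layers give the optimal regret, and one layer costs a factor $\sqrt d$.

Two questions remain. For large $K$, the bound in Theorem 1 exceeds that of SupLinUCB by a factor of about $\sqrt{\min\{K,d^2\}}$, and we do not know whether a constant number of layers must pay any polynomial factor of this kind. Also, our one-layer bounds match only for constant $\delta$. We have not shown that the factor $1/\delta$ in Theorem 3 is necessary.

## A TECHNICAL LEMMAS

These three lemmas are variants of results in Auer [2002] and Chu et al. [2011]. We prove them in the forms used above.

**Lemma 6.** *Let $x_1,\dots,x_n$ and $x$ be fixed vectors of any norm. Let $y_j=x_j^\top\theta^*+\xi_j$, where the $\xi_j$ are independent, centered and $h$-subgaussian with $h\ge1$. Let $A$ and $\hat\theta$ be the ridge matrix and estimate. Then*
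$$\Pr\big(|x^\top(\hat\theta-\theta^*)|>\alpha h\|x\|_{A^{-1}}\big)\le\frac1{4KT^3},\qquad\mathbf E\big(x^\top(\hat\theta-\theta^*)\big)^2\le h^2\|x\|_{A^{-1}}^2.$$

*Proof.* Put $c_j=x^\top A^{-1}x_j$, so that $x^\top\hat\theta=\sum_jc_jy_j$. Then
$$x^\top(\hat\theta-\theta^*)=\sum_jc_j\xi_j-x^\top A^{-1}\theta^*,\qquad\sum_jc_j^2+\|A^{-1}x\|^2=\|x\|_{A^{-1}}^2. \tag{8}$$
The deterministic term has absolute value at most $\|A^{-1}x\|$. The random term exceeds $(\alpha-1)h\|x\|_{A^{-1}}$ in absolute value with probability at most $2e^{-(\alpha-1)^2/2}=1/(4KT^3)$. Its variance is at most $h^2\sum_jc_j^2$. Both claims follow from (8). $\square$

**Lemma 7.** *Suppose $n\le T$ vectors of norm at most 1 are appended to an empty list, and each satisfies $\|x\|_{A^{-1}}>w>0$ just before it is appended. Then $n\le2d\ell/w^2$.*

*Proof.* We may assume $n\ge1$, which forces $w<1$. Each vector multiplies $\det A$ by at least $1+w^2\ge e^{w^2/2}$. The final determinant is at most $(1+T)^d\le e^{d\ell}$. $\square$

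**Lemma 8.** *Suppose $\hat A_1=[K]$ and the sets $\hat A_2,\dots,\hat A_\sigma$ are formed by (2), with $|\hat r^s_{t,a}-x_{t,a}^\top\theta^*|\le2^{-s}$ for all $s<\sigma$ and $a\in\hat A_s$. Then every action eliminated at level $s$ has gap greater than $2^{-s}$. For $s\le\sigma$, every action in $\hat A_s$ has gap at most $10\cdot2^{-s}$.*

*Proof.* An action eliminated at level $s$ trails some other action by more than $3\cdot2^{-s}$ in estimate, and hence by more than $2^{-s}$ in mean. In particular, an optimal action is never eliminated. An action in $\hat A_{s+1}$ therefore trails an optimal action by at most $3\cdot2^{-s}$ in estimate, and by at most $5\cdot2^{-s}=10\cdot2^{-(s+1)}$ in mean. For $\hat A_1$ the bound holds because all gaps are at most 1. $\square$
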